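# A Fine-Grained Trichotomy for Certifiable Robustness of Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction made from inconsistent training data is *certifiably robust* if it does not depend on how the data is repaired. For $k$-Nearest Neighbors ($k$-NN) under functional dependencies (FDs), Fan and Koutris proved that deciding robustness is either in P or coNP-complete, depending on the FDs. We refine their dichotomy into a trichotomy and determine the optimal exponent of every tractable FD schema, assuming the Strong Exponential Time Hypothesis (SETH). Let $n$ be the number of tuples, and let $k$ and the labels be part of the input. If the FDs amount to one key together with constant columns, the problem takes $O(n)$ time. Every other tractable schema takes $\tilde O(n^2k)$ time, and SETH excludes any polynomial improvement. The same classification holds for a fixed label set, where we place the middle class between $(nk)^{1-o(1)}$ and $\tilde O(nk^{3/2})$. When $k$ is also fixed, every tractable schema admits a linear time algorithm.

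## 1 Introduction

Training data often violates its integrity constraints, and there are usually many ways to repair it. Before paying for data cleaning, one would like to know whether the choice of repair matters. A test point is *certifiably robust* if the classifiers trained on all repairs give it the same label. This is the learning counterpart of a certain answer to a query [2].

Fan and Koutris [7] classified this problem for $k$-NN under FDs. It is in P if the FDs are equivalent to a set whose left-hand sides form a chain, and coNP-complete otherwise. The running times on the tractable side are far apart, however. With $n$ tuples and $m$ labels, they obtain $O(mn)$ for a primary key and $O(mn^2k^2)$ in general. In this paper we ask how much of this gap is inherent.

**Example 1.** The following tuples are listed by increasing distance from a test point. Let $k=3$.

| | A | B | C | label |
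|---|---|---|---|---|
| $t_1$ | 1 | 1 | a | 0 |
| $t_2$ | 2 | 1 | a | 0 |
| $t_3$ | 2 | 2 | b | 1 |
| $t_4$ | 2 | 2 | c | 1 |
| $t_5$ | 3 | 1 | a | 0 |

Under the key $A\to BC$, a repair keeps one of $t_2,t_3,t_4$, and label 0 always wins. Under the FD $A\to B$, a repair keeps either $t_2$ or both $t_3$ and $t_4$. In the second case label 1 wins, so the test point is not robust.

Under $A\to B$, a single choice can bring in a whole group of neighbors. We show that this is exactly what separates linear time from higher polynomial time.

***Our Contribution.*** Our main theorem (Section 4) combines the following results.

- For every tractable schema we give algorithms with running times $\tilde O(n^2k)$ and $\tilde O(mnk^{3/2})$, and $O(mn)$ when $k$ is fixed (Section 5.1).
- For a class of schemas that we call *key-like*, we give an $O(n)$ algorithm, whose running time depends on neither $k$ nor $m$ (Section 5.2).
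- For every other tractable schema we prove a lower bound of $(mnk)^{1-o(1)}$ under SETH. It holds for every polynomial relation between $m$, $k$ and $n$, and for every $p$-norm (Section 6).

We also give a short answer to a question of [7] on the counting problem (Section 7).

## 2 Related Work

***Certifiable Robustness in ML.*** Karlaš et al. [10] introduced certain predictions for $k$-NN over incomplete data. Their algorithms scan the tuples by distance, and for counting they maintain a dynamic program on a balanced tree. We reuse both ideas. The closest work is [7], from which we take the problem, the comparison of each label with one fixed prediction, and the coNP-completeness result. Later work treats other models, such as Naive Bayes classifiers [4] and linear models [15]. We know of no earlier superlinear lower bound for a tractable schema.

***Subset Repairs.*** Livshits, Kimelfeld and Wijsen [11] introduced the chain condition in order to count repairs. The recursive decomposition of repairs in Lemma 7 comes from their work and also underlies [5, 7].

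***Fine-Grained Complexity.*** Abboud et al. [1] proved SETH lower bounds for Subset Sum by using Behrend's construction [3] to force several choices to agree. Step 1 of our reduction adapts that idea and combines it with the variable splitting of Williams [14]. Saleh and Seddighin [12] give related lower bounds for dynamic Subset Sum. Our reduction makes the subset sum, the distance order and the winning label encode three independent parts of an assignment, so that the three costs multiply. One of our algorithms uses the min-plus convolution algorithm of Chi et al. [6]; see [9] for deterministic algorithms for that task.

## 3 Preliminaries

***Functional Dependencies.*** An *FD schema* $\mathbf R$ consists of a set $U$ of $d$ attributes and a set $\Sigma$ of FDs over $U$. We write $X^+$ for the closure of $X\subseteq U$ under $\Sigma$, and call $X$ *closed* if $X^+=X$. Two tuples *conflict* if together they violate $\Sigma$. This happens exactly when the set of attributes on which they agree is not closed. A *repair* of an instance $D$ is a maximal conflict-free subset of $D$.

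***Nearest Neighbor Classifiers.*** The tuples of $D$ carry labels and are ordered as $t_1<\dots<t_n$ by distance from a test point $x$. The *neighborhood* of a repair consists of its first $k$ tuples, or all of them if there are fewer. Each tuple in the neighborhood *votes* for its label. A label *wins* if it has strictly more votes than every other label. The point $x$ is *certifiably robust* if the same label wins in every repair. As in [7], a tie therefore refutes robustness.

### 3.1 Problem Definitions

**Definition 2** ($\text{CR-NN}_<\langle\mathbf R\rangle$)**.** Given an ordered labeled instance $D$ over $\mathbf R$ and an integer $1\le k\le n$, is $x$ certifiably robust?

We write $m$ for the number of labels that occur in $D$. In the variant $\text{CR-NN}_p\langle\mathbf R\rangle$, the point $x$ is given and the order is induced by the $p$-norm. With unit-cost distance computations, it reduces to Definition 2 by one sort.

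The schema is fixed, and $\tilde O$ hides factors polylogarithmic in $n$. We use the word RAM and assume that values and labels are integers bounded by a polynomial in $n$. Tuples can then be grouped in linear time by radix sort. Other values can be renamed by sorting first.

SETH [8] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$ time algorithm. We use the version that also covers bounded-error randomized algorithms. Our reduction is deterministic, so the deterministic version suffices against deterministic algorithms.

## 4 Main Results

The classification uses two conditions, of which the first is from [11].

**Definition 3.** A set of FDs has an *lhs chain* if its left-hand sides are totally ordered by inclusion. A schema is *key-like* if $\Sigma$ is equivalent to $\{\emptyset\to Z,\ K\to U\}$ for some $Z,K\subseteq U$.

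**Example 4.** Let $U=\{A,B,C\}$. The sets $\{A\to BC\}$ and $\{\emptyset\to C,\ A\to B\}$ are key-like. The set $\{A\to B\}$ has an lhs chain but is not key-like. The set $\{A\to C,\ B\to C\}$ is not equivalent to any set with an lhs chain.

**Theorem 5 (Main Theorem).** *Let $\mathbf R$ be an FD schema.*

1. *If $\mathbf R$ is key-like, then $\text{CR-NN}_<\langle\mathbf R\rangle$ can be solved in time $O(n)$.*
2. *Suppose that $\mathbf R$ is equivalent to a schema with an lhs chain but is not key-like.*
   - *(a) The problem can be solved in deterministic time $\tilde O(n^2k)$ and in expected time $\tilde O(mnk^{3/2})$. For every fixed $k$, it can be solved in deterministic time $O(mn)$.*
   - *(b) Let $0<\alpha\le1$, $0\le\beta\le1$ and $\varepsilon>0$. Under SETH, no algorithm solves the instances with $k\le n^\alpha$ and $m\le\max\{2,n^\beta\}$ in time $O(n^{1+\alpha+\beta-\varepsilon})$. The same holds for $\text{CR-NN}_p\langle\mathbf R\rangle$, for every $1\le p\le\infty$.*
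3. *Otherwise, the problem is coNP-complete for every fixed $k\ge1$ (Fan and Koutris [7]).*

*The case that applies to $\mathbf R$ can be determined in polynomial time.*

Part 3 is quoted from [7]. We prove parts 1 and 2(a) in Section 5 and part 2(b) in Section 6. The theorem has three consequences under SETH.

First, when the labels are unrestricted, the bounds in case 2 match. Taking $\beta=1$ shows that the optimal exponent for $k\le n^\alpha$ is exactly $2+\alpha$. In terms of $n$ alone, every FD schema is therefore **linear, cubic, or coNP-complete**. For comparison, the bound of [7] is $O(n^5)$ in this setting, or $O(n^4)$ with the standard sharper analysis of dynamic programming on trees.

Second, the same three classes arise for any fixed set of at least two labels, which is the setting of the dichotomy in [7]. Taking $\alpha=1$ and $\beta=0$ shows that a schema admits a linear time algorithm if it is key-like, and admits no $O(n^{2-\varepsilon})$ algorithm otherwise. Here our bounds for case 2 do not match: they differ by a factor of $\sqrt k$. If $k$ is fixed as well, every schema is either linear or coNP-complete.

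Third, the factor $m$ disappears only for key-like schemas. Taking $\beta=1$ and $\alpha$ small excludes time $O(m^{1-\varepsilon}nk^c)$ in case 2, for every constant $c$.

***Recognizing the Cases.*** Equivalence to an lhs chain can be tested in polynomial time [11]. To test whether $\mathbf R$ is key-like, compute $Z=\emptyset^+$ and an inclusion-minimal $K$ with $K^+=U$. Then check whether $\Sigma$ is equivalent to $\{\emptyset\to Z,K\to U\}$.

To see that this test is complete, suppose that $\Sigma$ is equivalent to $\{\emptyset\to Z',K'\to U\}$. If $K'\subseteq Z'$, then $Z=U$ and the test succeeds. Otherwise $Z=Z'$, and $X^+=U$ holds exactly when $X\supseteq K'\setminus Z$. Hence $K=K'\setminus Z$, and again the test succeeds.

## 5 Tractable Cases

Our algorithms begin by building one repair greedily, in linear time. If no label wins in it, then $x$ is not robust. Otherwise, let $\ell_0$ be the winner. Call a label $\ell\ne\ell_0$ that occurs in $D$ a *threat* if it has at least as many votes as $\ell_0$ in some repair. Then $x$ is robust if and only if there is no threat.

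### 5.1 Algorithms for lhs Chains

**Theorem 6.** *If $\mathbf R$ is equivalent to a schema with an lhs chain, then the bounds of Theorem 5(2a) hold.*

We represent the repairs by a tree whose leaves are the tuples, each occurring once. Every node $v$ represents a family $\mathcal R(v)$ of sets of tuples:

- A leaf $t$ represents $\{\{t\}\}$.
- A *choice node* represents the union of the families of its children.
- A *product node* represents all sets obtained as the union of one member from each child's family.

**Lemma 7** (see [5, 7, 11])**.** *In time $O(n)$ one can build such a tree, of constant depth and with $O(n)$ nodes, whose root represents exactly the repairs of $D$.*

*Proof.* Write the FDs as $X_i\to Y_i$ with $X_1\subseteq\dots\subseteq X_r$. We build a tree $\mathrm{Tree}(J,i)$ for each relevant set $J$ whose tuples agree on $X_j\cup Y_j$ for all $j<i$, starting from $\mathrm{Tree}(D,1)$.

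If $i=r+1$, then $J$ has no conflicts, and we take a product node over its tuples. Otherwise, split $J$ into groups by $X_i$, and split each group into subgroups by $Y_i$. Tuples from different groups disagree on every $X_j$ with $j\ge i$, so they do not conflict. Tuples from different subgroups of one group always conflict. Hence a repair of $J$ is obtained by choosing, in every group, one subgroup $J'$ and a repair of $J'$.

We therefore take a product node with one choice node for each group. The children of that choice node are the trees $\mathrm{Tree}(J',i+1)$. There are $2r+2$ levels with at most $n$ nodes each, and radix sort computes all the groups. ∎

Append $k$ unlabeled tuples $t_{n+1},\dots,t_{n+k}$ to the order, and add them to every repair through a new product root. This changes no vote, and every repair now has at least $k$ tuples.

***The Sweep.*** Fix a label $\ell\neq\ell_0$. Give a tuple *score* $+1$ if its label is $\ell$, score $-1$ if its label is $\ell_0$, and score $0$ otherwise. Let $\sigma(J)$ be the total score of a set $J$. For $0\le\tau\le n+k$, put $D_\tau=\{t_1,\dots,t_\tau\}$ and
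$$S_\tau(v)=\{(|J\cap D_\tau|,\ \sigma(J\cap D_\tau)) : J\in\mathcal R(v)\}.$$
The neighborhood of a repair is its prefix of size $k$. Therefore
$$\ell\text{ is a threat}\iff (k,s)\in S_\tau(\mathrm{root})\text{ for some }\tau\text{ and some }s\ge0.\tag{1}$$

At a leaf, $S_\tau$ is a single pair. At a choice node it is the union of the children's sets, and at a product node it is their sumset. Initially every set is $\{(0,0)\}$. When we pass from $\tau-1$ to $\tau$, only the leaf $t_\tau$ and its ancestors change. The three bounds come from three ways of storing these sets.

*Proof of Theorem 6.* For the first two bounds, replace every node by a balanced binary tree of nodes of the same kind. The depth becomes $O(\log n)$, so a sweep computes $O(n\log n)$ nodes in total.

**The bound $\tilde O(n^2k)$.** Let $n_\ell\geq 1$ be the number of tuples with label $\ell$. After computing each node, discard the pairs outside the box $\{0,\dots,k\}\times\{-n_\ell,\dots,n_\ell\}$. Discarding creates no false witness for (1).

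It also loses no witness. A neighborhood of nonnegative score has at most $n_\ell$ tuples labeled $\ell$, and hence at most $n_\ell$ tuples labeled $\ell_0$. Every subset of it thus has its size and score inside the box. By induction from the leaves, the pairs used to form this neighborhood all survive.

A union or sumset of two subsets of the box takes time $\tilde O(kn_\ell)$, using FFT multiplication of bivariate polynomials for the sumset. The sweep for $\ell$ costs $\tilde O(nkn_\ell)$. The bound follows because $\sum_\ell n_\ell\le n$.

**The bound $\tilde O(mnk^{3/2})$.** In place of $S_\tau(v)$, store the sequence
$$F_v(j)=\max_{(i,s)\in S_\tau(v)}\bigl(s-|j-i|\bigr),\qquad 0\le j\le k.$$
We claim that $\ell$ is a threat if and only if $F_{\mathrm{root}}(k)\ge0$ for some $\tau$. The forward direction follows from (1). For the converse, suppose that a repair has a prefix of size $i$ and score $s\ge|k-i|$. Its neighborhood differs from this prefix in $|k-i|$ tuples, so the neighborhood has nonnegative score.

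At a choice node, $F_v$ is the pointwise maximum of the children's sequences. At a product node with children $v_1,v_2$, we have
$$F_v(j)=\max_{0\le a\le j}\bigl(F_{v_1}(a)+F_{v_2}(j-a)\bigr).\tag{2}$$
This follows from the identity
$$\min_{0\le a\le j}\bigl(|a-i_1|+|j-a-i_2|\bigr)=|j-i_1-i_2|\qquad(i_1,i_2,j\ge0).$$
The triangle inequality gives one direction of the identity. Equality is attained at $a=i_1$ if $j\ge i_1+i_2$, and at $a=\min\{i_1,j\}$ otherwise.

Consecutive values of $F_v$ differ by at most 1. Hence $G_v(j)=2j+F_v(0)-F_v(j)$ is an increasing integer sequence with values in $[0,3k]$. Equation (2) says that $F_v(0)=F_{v_1}(0)+F_{v_2}(0)$ and
$$G_v(j)=\min_{0\le a\le j}\bigl(G_{v_1}(a)+G_{v_2}(j-a)\bigr).$$
By [6, Theorem 1.2], the min-plus convolution of two increasing sequences of length $O(k)$, with nonnegative integer entries of size $O(k)$, can be computed in expected time $\tilde O(k^{3/2})$. All sweeps together use $O(mn\log n)$ such convolutions.

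**The bound $O(mn)$ for fixed $k$.** Use the tree of constant depth, and keep only the pairs $(i,s)$ with $i\le k$. This truncation commutes with unions and sumsets. Since $|s|\le i$, there are only constantly many possible truncated sets $P$. Each node stores, for every $P$, the number of its children whose set is $P$.

The set of a choice node is determined by which counters are nonzero. The set of a product node is determined by its counters capped at $k+1$. Indeed, a sum that survives truncation has at most $k$ summands other than $(0,0)$, so the truncated $j$-fold sumset of $P$ is the same for all $j\ge k+1$. Every step of a sweep therefore takes constant time. ∎

### 5.2 A Linear Time Algorithm for Key-Like Schemas

**Theorem 8.** *If $\mathbf R$ is key-like, then $\text{CR-NN}_<\langle\mathbf R\rangle$ can be solved in time $O(n)$.*

We first treat a single key. A *block* is the set of tuples with a given key value, and a repair takes one tuple from each block. We may assume that $k$ is at most the number of blocks, since lowering it to that number changes no neighborhood.

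At time $\tau$, call the tuples $t_1,\dots,t_\tau$ *seen*. A block is *finished* if all its tuples are seen. It is *contested* if it has a seen tuple whose label is not $\ell_0$. We use five counters.

| Counter | Blocks counted at time $\tau$ |
|---|---|
| $c(\tau)$ | finished |
| $u(\tau)$ | finished or contested |
| $f(\tau)$ | finished and not contested |
| $a_\ell(\tau)$ | containing a seen tuple labeled $\ell$ |
| $b_\ell(\tau)$ | finished and containing no tuple labeled $\ell$ |

All of them are nondecreasing. The counter $u$ rises from 0 to the number of blocks in steps of at most 1. Let $\tau^*$ be the first time at which $u(\tau^*)=k$.

**Lemma 9.** *A label $\ell\ne\ell_0$ occurring in $D$ is a threat if and only if some $\tau\ge\tau^*$ satisfies*
$$c(\tau)\le k\quad\text{and}\quad\min\{a_\ell(\tau),\ k-b_\ell(\tau)\}\ge f(\tau).\tag{3}$$

*Proof.* ($\Leftarrow$) At time $\tau$ we have $c\le k\le u$. Select $k$ blocks in this order of preference: all finished blocks, then blocks with a seen tuple labeled $\ell$, then other contested blocks. From each selected block take a seen tuple, preferring label $\ell$ and then any label other than $\ell_0$. Every other block is unfinished, and from it we take an unseen tuple.

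The neighborhood of this repair consists of its $k$ seen tuples. Label $\ell_0$ has $f$ votes. The number of votes for $\ell$ is
$$(c-b_\ell)+\min\{k-c,\ a_\ell-(c-b_\ell)\}=\min\{k-b_\ell,\ a_\ell\}\ge f.$$

($\Rightarrow$) Take a repair in which $\ell$ has at least as many votes as $\ell_0$, and let $t_\tau$ be its $k$-th tuple.

Suppose that $\tau\ge\tau^*$. Every block finished at time $\tau$ contributes a vote, so $c(\tau)\le k$. Moreover, $\ell_0$ has at least $f(\tau)$ votes and $\ell$ has at most $\min\{a_\ell(\tau),k-b_\ell(\tau)\}$ votes. This gives (3).

Suppose that $\tau<\tau^*$, and evaluate all counters at $\tau^*$. The whole neighborhood is seen by then, and exactly $k-f$ blocks are contested. So $\ell_0$ has at least $f$ votes, while $\ell$ has at most $a_\ell$ votes. Hence $a_\ell\ge f$. The blocks counted by $a_\ell$ and by $b_\ell$ are disjoint and are all counted by $u$, so $a_\ell\le k-b_\ell$. Finally, $c\le u=k$. Thus (3) holds at $\tau^*$. ∎

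*Proof of Theorem 8.* Suppose that (3) holds at some $\tau>\tau^*$ and that the label of $t_\tau$ is not $\ell$. Then $a_\ell(\tau-1)=a_\ell(\tau)$, while $c$, $b_\ell$ and $f$ are no larger at $\tau-1$. So (3) also holds at $\tau-1$.

It therefore suffices to test every label other than $\ell_0$ at time $\tau^*$, and at each later time to test only the label of $t_\tau$, unless it is $\ell_0$. This makes $O(n)$ tests.

To maintain the counters, mark in advance the last tuple of every block and the first tuple of every label within a block. Then $c,u,f$ and the $a_\ell$ need constant time per step. We store $b_\ell$ through the difference $c-b_\ell$, which counts the finished blocks containing label $\ell$. When a block finishes, we increment this difference once for each distinct label in the block. The total cost is $O(n)$.

Now let $\Sigma$ be equivalent to $\{\emptyset\to Z,K\to U\}$, and partition $D$ by its values on $Z$. Tuples from different parts conflict, and within a part the only constraint is the key $K$. Hence $x$ is robust if and only if it is robust in every part, with the same winner. We do all grouping once. Each part is then processed in time linear in its size, since we test and reset only the labels that occur in it. ∎

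## 6 Hardness Result

We first identify the structure shared by all schemas in case 2.

**Lemma 10.** *Suppose that $\Sigma$ has an lhs chain and is not key-like, and let $Z=\emptyset^+$. Then there is a set $X$ with $Z\subsetneq X\subsetneq X^+\subsetneq U$.*

*Proof.* Write the FDs as $X_i\to Y_i$ with $X_1\subseteq\dots\subseteq X_r$. If $Y_i\subseteq X_i\cup Z$ for all $i$, then $\Sigma$ is equivalent to $\{\emptyset\to Z\}$, which is key-like. So there is a first $i$ with $Y_i\not\subseteq X_i\cup Z$. Put $X=X_i\cup Z$. Then $X$ is not closed, and in particular $X\ne Z$.

Suppose that $X^+=U$. Then $\Sigma$ implies $\emptyset\to Z$ and $X_i\to U$. The first of these implies all FDs before the $i$-th, and the second implies all the others. So $\Sigma$ would be key-like, a contradiction. ∎

**Theorem 11.** *The lower bound of Theorem 5(2b) holds for every schema that is equivalent to one with an lhs chain and is not key-like.*

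*Proof.* Let $\phi$ be a $q$-CNF formula with $N$ variables and $M\ge1$ distinct nonempty clauses, so that $M=N^{O(1)}$. Put $\nu=N/(1+\alpha+\beta)$. Partition the variables into sets $V_1,V_2,V_3$ with
$$|V_2|=\lfloor\alpha\nu\rfloor,\qquad |V_3|=\lfloor\beta\nu\rfloor,\qquad |V_1|\le\nu+2.$$
The assignment to $V_1$ will be encoded by a position in the distance order, the assignment to $V_2$ by a subset sum, and the assignment to $V_3$ by a label. The construction has three steps.

**Step 1: A selection problem.** Let $s=\lceil N^{1/3}\rceil$. Add at most $s^2$ unused variables to $V_2$ so that it splits into $h\ge1$ *chunks* of $s^2$ variables each. View an assignment to a chunk as a vector $y\in\{0,\dots,2^s-1\}^s$. Let $Q=Ms2^s$ and $H=Q^{(s+3)h}$. For $1\le i\le h$, define
$$\mathrm{code}_i(y)=Q^{(s+3)(i-1)}\Bigl(1+\sum_{j=1}^s y_jQ^j+\|y\|_2^2\,Q^{s+1}\Bigr).$$

Consider a sum containing at most $M$ codes of each chunk. For each chunk, the number of codes and the sum of each coordinate are less than $Q$, and the sum of the squared norms is less than $Q^2$. No carries occur between these fields. The sum is thus less than $H$, and it determines the value of every field.

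We create $g=M+h$ *blocks*, each of which is a set of weighted *options*. A partial assignment *satisfies* a clause if it makes one of its literals true. The block of a clause $C$ contains:

- a *position option* of weight 0 for each assignment to $V_1$ that satisfies $C$;
- a *label option* of weight 0 for each assignment to $V_3$ that satisfies $C$;
- a *chunk option* of weight $\mathrm{code}_i(y)$ for each $i$ and each assignment $y$ to chunk $i$ that satisfies $C$.

Each chunk $i$ also has a *checker block*. It contains an option $(y,c)$ of weight $H-c\cdot\mathrm{code}_i(y)$ for every $y$ and every $c\in\{0,\dots,M\}$.

Finally, multiply all weights by $2g+1$. Denote the resulting weight of an option $o$ by $w(o)$, and put $T=(2g+1)hH$. Note that $0\le w(o)\le T$.

A *selection* takes one option from every block, and we write $W$ for its total weight. It is *perfect* if $W=T$, all its position options carry the same assignment, and all its label options carry the same assignment.

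**Sublemma 1.** *The formula $\phi$ is satisfiable if and only if there is a perfect selection.*

*Proof.* ($\Rightarrow$) Fix a satisfying assignment. For each clause, take an option that agrees with it. In the checker of chunk $i$ take $(y,c)$, where $y$ is the assignment to that chunk and $c$ is the number of clauses that took a chunk option for it. The codes cancel, so $W=T$.

($\Leftarrow$) Suppose that the checker of chunk $i$ takes $(y,c)$, and that the selected chunk options for $i$ carry $y^1,\dots,y^{c'}$. Since $W=T$, the codes added by the clauses sum to the codes subtracted by the checkers. Comparing fields gives
$$c'=c,\qquad \sum_j y^j=cy,\qquad \sum_j\|y^j\|_2^2=c\|y\|_2^2.$$
Hence $\sum_j\|y^j-y\|_2^2=0$, and every $y^j$ equals $y$. All the selected partial assignments are therefore compatible, and together they satisfy every clause. ∎

Since $h\le s+1$, we have $\log_2H=hs^2+O(hs\log N)=\alpha\nu+o(N)$. Thus $T=2^{\alpha\nu+o(N)}$. The number of options of nonzero weight is at most $2^{s^2}N^{O(1)}=2^{o(N)}$.

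**Step 2: From selections to votes.** We now fill the options with labeled tuples and add some further blocks. A *world* consists of all the tuples of one option from each block. In Step 3 the worlds will become the repairs. A *fixed* tuple forms a block by itself, so it belongs to every world.

The tuples are ordered in six consecutive zones. Within a zone the order is arbitrary unless we specify it.

*The case $\beta>0$.* Let $r=2^{|V_3|}$. We use the label 0, one label $z$ for each assignment $z$ to $V_3$, and $r$ further *filler* labels. Put
$$b=g(\lceil T/r\rceil+2)+1,\qquad k=2b+T+2g.$$

1. Zone 1 has $b$ fixed tuples labeled 0.
2. Zone 2 has $w(o)$ tuples for every option $o$ of Step 1. Their labels cycle through the filler labels.
3. Zone 3 is a new block, the *selector*. For every $z$, it has an option consisting of $b$ tuples labeled $z$.
4. Zone 4 has two *tokens* for every option of Step 1 that is not a position option. For a label option carrying $z$, the tokens are labeled 0 and $z$. All other tokens have a filler label.
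5. Zone 5 goes through the assignments $\pi$ to $V_1$ one at a time. It first lists two tokens, with a filler label, for every position option carrying $\pi$. It then lists one *guard*, labeled 0, for each of these options.
6. Zone 6 has at least $k$ fixed tuples labeled 0.

*The case $\beta=0$.* There are no label options, and we use only the labels 0 and 1. Put $k=2T+4g-1$. Zone 1 has $2g-1$ fixed tuples labeled 0. For every option $o$, zone 2 has $w(o)$ tuples labeled 0 and zone 3 has $w(o)$ tuples labeled 1. Zones 4–6 are as above, with all tokens labeled 1.

In both cases, call the guards and the tuples of zone 6 *blockers*. A world has $k+(W-T)$ non-blockers when $\beta>0$, and $k+2(W-T)$ non-blockers when $\beta=0$.

**Sublemma 2.** *If $W\le T$, then the neighborhood of a world contains all its tuples from zones 1–4. It contains no blocker if and only if $W=T$ and all selected position options carry the same assignment.*

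*Proof.* The world has at most $k$ non-blockers, and zones 1–4 contain no blockers. This gives the first claim. The neighborhood avoids blockers exactly when there are $k$ non-blockers and all of them precede all blockers of the world. The first condition means that $W=T$. The second fails exactly when two different assignments to $V_1$ are used, because then a guard of the earlier one precedes a token of the later one. ∎

**Sublemma 3.** *The same label wins in all worlds if and only if there is no perfect selection.*

*Proof.* First let $\beta>0$. Label 0 always has at least $b$ votes. A filler label has at most $g(\lceil T/r\rceil+2)<b$ votes. So we need only compare 0 with the labels $z$.

If $W>T$, then $W\ge T+2g+1$, because both numbers are multiples of $2g+1$. The world then has $2b+W>k$ tuples in zones 1–3. Its neighborhood lies within these zones and misses at least one selector tuple. Every $z$ has fewer than $b$ votes, so 0 wins.

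If $W\le T$, let $c$ be the number of selected label options and $e$ the number of blockers in the neighborhood. By Sublemma 2, label 0 has $b+c+e$ votes. A label $z$ has at most $b+c$ votes, with equality exactly when the selector and all selected label options carry $z$. So 0 wins unless $e=0$ and this equality holds for some $z$, in which case there is a tie. By Sublemma 2, a world with such a tie exists if and only if there is a perfect selection.

Now let $\beta=0$. Since $k$ is odd, there are no ties, and a label wins exactly when it has at least $T+2g$ votes.

If $W>T$, then zones 1 and 2 already give that many votes to 0. If $W\le T$, the world has $W+2g$ tuples labeled 1. A blocker in the neighborhood gives label 0 at least $(2g-1)+W+1=W+2g$ votes, so 0 wins. If there is no blocker, then $W=T$ and label 1 wins with $T+2g$ votes. By Sublemma 2, label 1 thus wins exactly in the worlds whose selection is perfect.

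Finally, if a perfect selection exists, changing $c$ in one checker changes $W$ and yields a world in which 0 wins. So both labels win in some world. ∎

**Step 3: Embedding into $\mathbf R$.** Take $Z$ and $X$ from Lemma 10. Let $n$ be the total number of tuples. Number the blocks, and separately all the options, with distinct integers from $\{1,\dots,n\}$. Define the $j$-th tuple by
$$t_j[A]=\begin{cases}0&\text{if }A\in Z,\\ \text{the number of its block}&\text{if }A\in X\setminus Z,\\ \text{the number of its option}&\text{if }A\in X^+\setminus X,\\ j(dn+1)&\text{if }A\in U\setminus X^+.\end{cases}$$

Two distinct tuples agree exactly on $Z$ if they lie in different blocks. They agree exactly on $X$ if they lie in different options of one block, and exactly on $X^+$ if they lie in one option. Of these three sets, only $X$ is not closed. Every option is nonempty, so the repairs are precisely the worlds.

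Let $x$ be the origin, and put $\theta=|U\setminus X^+|^{1/p}\ge1$, with $\theta=1$ for $p=\infty$. Then
$$\theta j(dn+1)\le\|t_j\|_p\le\theta j(dn+1)+dn,$$
so the $p$-norm induces the intended order. By Sublemmas 1 and 3, $x$ is robust if and only if $\phi$ is unsatisfiable.

It remains to bound the parameters. We have $k=O(gT)\le2^{\alpha\nu+o(N)}$. We have $m=2$ if $\beta=0$, and $m\le2\cdot2^{\beta\nu}+1$ otherwise. The tuples are counted as follows.

- Zones 1 and 2, zone 3 for $\beta=0$, and the first $k$ tuples of zone 6 contribute $2^{o(N)}T$.
- The selector contributes $rb\le gT+(3g+1)r$.
- Tokens and guards contribute $O(M2^\nu)+2^{o(N)}$.

Since $\alpha,\beta\le1$, the total is at most $2^{\nu+o(N)}$. Before applying the embedding, lengthen zone 6 until $n\ge k^{1/\alpha}$ and, if $\beta>0$, also $n\ge m^{1/\beta}$. The instance now meets the restrictions of the theorem. It still has $n\le2^{\nu+o(N)}$ tuples, and it can be built in time $2^{\nu+o(N)}$.

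An $O(n^{1+\alpha+\beta-\varepsilon})$ algorithm would therefore decide $\phi$ in time
$$2^{\nu+o(N)}+2^{N-\varepsilon\nu+o(N)}.$$
This is $O(2^{(1-\delta)N})$ for some $\delta>0$ that depends only on $\alpha,\beta,\varepsilon$, and not on $q$. This contradicts SETH. ∎

Theorems 6, 8 and 11 complete the proof of Theorem 5.

## 7 Certifiable Robustness by Counting

For lhs chains, the algorithm of [7] counts the repairs in which a given label wins, in time exponential in $m$. That paper asks whether this dependence is necessary. Unless $\mathrm{FP}=\#\mathrm{P}$, it cannot be made polynomial, even for a schema where the decision problem is linear.

**Proposition 12.** *When $k$ and the labels are part of the input, counting the repairs in which a given label wins is #P-hard for a single key.*

*Proof.* We reduce from counting perfect matchings in a bipartite graph, which is #P-hard [13]. We may assume that there are $N$ vertices on each side and no isolated vertices. Create a block for each left vertex. It has one tuple for each incident edge, labeled by the right endpoint of that edge. Add two singleton blocks with a new label 0, and put $k=N+2$.

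The neighborhood of a repair is the whole repair. Label 0 has two votes, so it wins exactly when the chosen edges have distinct right endpoints. This means that they form a perfect matching. ∎

## 8 Conclusion

We refined the dichotomy for certifiable robustness of $k$-NN under FDs into a trichotomy. Under SETH, our algorithms have the optimal exponent for every tractable schema when the labels are part of the input.

For a fixed label set, a gap of $\sqrt k$ remains in the middle class. It comes entirely from the cost of monotone min-plus convolution. A near-linear algorithm for that task would close the gap, while a polynomially stronger lower bound here would imply a superlinear lower bound for it. We also leave open the exact complexity of weighted voting.
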